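\documentclass[10pt, a4paper]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathtools, enumitem, url}

\newcommand{\sts}{\mathcal{S}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\posR}{\mathbb{R}_{\geqslant 0}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Let}{\coloneqq}
\newcommand{\lra}{\longrightarrow}
\newcommand{\indic}[1]{\boldsymbol{1}_{#1}}
\newcommand{\Lp}[1]{\boldsymbol{L}_{#1}}
\newcommand{\secref}[1]{\S\ref{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\AssumptionEnd}{\hspace{\stretch{1}}{$\diamondsuit$}}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\theoremstyle{remark}
\newtheorem{assumption}[equation]{Assumption}

\title[A First-Entrance Proof of the Chatterjee--Pal Bound]{A First-Entrance Proof of the Chatterjee--Pal Bound for Discrete-Time Stochastic Hybrid Systems}
\author{Claude}
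\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Chatterjee and Pal on $\Lp 1$-boundedness of a Lyapunov function $V$ along a Markov chain. The hypotheses are theirs: $V$ is bounded on a safe set; until the chain enters this set, $V$ is dominated by a summable sequence times a nonnegative supermartingale; and the initial value of this supermartingale after a step out of the set has uniformly bounded mean. We replace the decomposition of paths at their last exit from the safe set by a one-step recursion for a single sequence of numbers. The constants are unchanged, and the same argument proves their extension to hybrid processes that switch between two Markov chains.
\end{abstract}

\maketitle

\section{Introduction}

A controlled stochastic system often follows one law of motion in a safe set $K$ and another outside it. A predictive controller, for instance, may be feasible only on $K$, so that a recovery strategy must take over whenever noise pushes the state out. If this happens infinitely often, confinement to $K$ is too much to ask. One asks instead that a Lyapunov function $V$ of the state be bounded in expectation, uniformly in time. The difficulty is that the design of the recovery strategy tells us about one trip outside $K$, while the desired bound must survive any number of them.

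Chatterjee and Pal \cite{CP11} obtained such a bound from a supermartingale condition outside $K$, a summability condition on its rate, and two boundedness conditions on $K$. Their proof sorts the paths of length $t$ by the time of the last visit to $K$, and estimates the contribution of each such time. This device had been used by Pemantle and Rosenthal \cite{PR99} for scalar processes with negative drift and increments with bounded conditional $p$-th moments, $p>2$. It also underlies the later extensions \cite{GCLK11, GC22} of the latter work. We know of no proof of the theorem of \cite{CP11} other than the original one.

The purpose of this article is to show that the last visit is not needed. Let $m_t$ be the supremum of the expected values of $V$ over starting points in $K$ and times up to $t$. Once a path enters $K$, its remaining contribution is at most $m_t$, however often it leaves again. The paths that do not enter $K$ are controlled by the supermartingale. Together these two observations give
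\[
	m_{t+1} \le m_t + \beta\,\theta(t),
\]
where $\beta$ and the summable sequence $\theta$ come from the hypotheses, and the theorem follows. The tool involved, conditioning at the first entrance to a set, is classical; see e.g., \cite[Chapter~8]{MT09}. What we add is its use to close a recursion for $m_t$.

The main theorem of \cite{CP11} is stated and proved in \secref{s:markov}. In \secref{s:hybrid} we check that the same proof covers their hybrid processes, which need not be Markovian. We compare the two arguments in \secref{s:compare}, and show in \secref{s:sharp} that the resulting bound on $m_t$ cannot be improved when $\theta$ is nonincreasing. No result of \cite{CP11} is used in the proofs. References to its numbered statements follow the arXiv version.

\subsubsection*{Notations}
We write $\Nz \Let \{0,1,2,\ldots\}$ and $\posR \Let [0,\infty[$, and $a\wedge b$ and $a\vee b$ for the smaller and the larger of $a$ and $b$. All sets and functions in the hypotheses are measurable. Expectations and suprema of nonnegative quantities take values in $[0,\infty]$; empty sums and suprema equal $0$, and $\inf\varnothing = \infty$.

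\section{General results}

We treat Markov chains first, since the whole argument is already visible there.

\subsection{Obtaining the $\Lp 1$ Bound using First Entrances}
\label{s:markov}
Let $(X_t)_{t\in\Nz}$ be a time-homogeneous Markov chain on a Polish space $\sts$, with natural filtration $(\mathcal F_t)_{t\in\Nz}$. We write $\Pm_x$ and $\EE_x$ for probability and expectation when $X_0 = x$. Fix $K\subset\sts$, and let $\tau_K \Let \inf\{t>0 \mid X_t\in K\}$. The following is \cite[Assumption~2.1]{CP11}.

\begin{assumption}
\label{a:main}
The functions $\varphi:\Nz\times\sts\lra\posR$ and $V:\sts\lra\posR$ and the positive sequence $(\theta(t))_{t\in\Nz}$ have these properties.
\begin{enumerate}[label={\rm (\roman*)}, leftmargin=*, widest=iii, align=right]
	\item For each $x\in\sts\setminus K$, the process $\bigl(\varphi(t\wedge\tau_K, X_{t\wedge\tau_K})\bigr)_{t\in\Nz}$ is a $\Pm_x$-supermartingale.
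	\item $V(x)\le\theta(t)\varphi(t,x)$ for all $t$ and $x$, and $C\Let\sum_{t\in\Nz}\theta(t)<\infty$.
	\item $\delta\Let\sup_{x\in K}V(x)<\infty$.\AssumptionEnd
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem~2.2]{CP11}}]
\label{t:main}
Suppose that Assumption~\ref{a:main} holds and that
\[
	\beta\Let\sup_{y\in K}\EE_y\bigl[\varphi(0,X_1)\indic{\{X_1\notin K\}}\bigr]<\infty.
\]
Then for all $x\in\sts$ and $t\in\Nz$,
\begin{equation}
\label{e:finite}
	\EE_x\bigl[V(X_t)\bigr]\le\delta+\beta\sum_{s=0}^{t-1}\theta(s)+\theta(t)\varphi(0,x)\indic{\{x\notin K\}}.
\end{equation}
In particular, with $\gamma\Let\sup_{t\in\Nz}\theta(t)$,
\begin{equation}
\label{e:uniform}
	\sup_{t\in\Nz}\EE_x\bigl[V(X_t)\bigr]\le C\beta+\delta+\gamma\varphi(0,x).
\end{equation}
\end{theorem}

For the proof we put
\[
	u_t(x)\Let\EE_x\bigl[V(X_t)\bigr]\qquad\text{and}\qquad m_t\Let\sup\bigl\{u_s(y)\;\big|\;s\le t,\ y\in K\bigr\}.
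\]
The Markov property says that $\EE_x[V(X_t)\mid\mathcal F_s]=u_{t-s}(X_s)$ for $s\le t$. If $\rho\le t$ is a stopping time, then $\{\rho=s\}\in\mathcal F_s$ for each $s$, and so
\begin{equation}
\label{e:restart}
	u_t(x)=\EE_x\bigl[u_{t-\rho}(X_\rho)\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $x\notin K$ and $\rho\Let t\wedge\tau_K$. If $X_\rho\in K$, then $u_{t-\rho}(X_\rho)\le m_t$. Otherwise $\rho=t$, and $u_{t-\rho}(X_\rho)=V(X_t)\le\theta(t)\varphi(\rho,X_\rho)$ by (ii). Both bounds are nonnegative, so \eqref{e:restart} and (i) give
\[
	u_t(x)\le m_t+\theta(t)\,\EE_x\bigl[\varphi(\rho,X_\rho)\bigr]\le m_t+\theta(t)\varphi(0,x).
\]
Since $u_t\le m_t$ on $K$, we have
\begin{equation}
\label{e:max}
	u_t(x)\le m_t+\theta(t)\varphi(0,x)\indic{\{x\notin K\}}\qquad\text{for all }x\in\sts.
\end{equation}
Hence $u_{t+1}(y)=\EE_y[u_t(X_1)]\le m_t+\beta\theta(t)$ for every $y\in K$, and therefore
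\begin{equation}
\label{e:rec}
	m_{t+1}\le m_t+\beta\theta(t).
\end{equation}
As $m_0=\delta$, we get $m_t\le\delta+\beta\sum_{s<t}\theta(s)$. Inserting this in \eqref{e:max} gives \eqref{e:finite}, and with it \eqref{e:uniform}.
\end{proof}

\subsection{The Case of Hybrid Processes}
\label{s:hybrid}
Let $Y$ be a time-homogeneous Markov chain on $\sts$ with kernel $Q$. Let $Z$ be a possibly inhomogeneous one, whose step from time $n$ to time $n+1$ has kernel $R_n$. A process $X$ is \emph{$(Y,Z)$-hybrid with respect to $K$} \cite[\S2.2]{CP11} if it moves like $Y$ in $K$, and like a fresh copy of $Z$ during each stay outside $K$. To be precise, define a clock by
\[
	A_0\Let0,\qquad A_{t+1}\Let(A_t+1)\indic{\{X_t\notin K,\ X_{t+1}\notin K\}}.
\]
Given $\mathcal F_t$, the law of $X_{t+1}$ is $Q(X_t,\cdot)$ if $X_t\in K$, and $R_{A_t}(X_t,\cdot)$ if $X_t\notin K$.\footnote{In the notation of \cite{CP11}, $A_t=t-\sigma_i$ during the stay outside $K$ that begins at time $\sigma_i$. When $X_0\notin K$, the initial stay is understood to begin at time $0$.} Although $X$ need not be Markovian, the pair $(X,A)$ is a time-homogeneous Markov chain. We now write $\EE_x$ for expectation when this pair starts from $(x,0)$.

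The next result is stated in \cite{CP11} for $x\notin K$, with an indication of how to adapt the last-exit argument.

\begin{theorem}[{\cite[Theorem~2.9]{CP11}}]
\label{t:hybrid}
Let $X$ be $(Y,Z)$-hybrid with respect to $K$. Suppose that $Z$, started at time $0$, satisfies Assumption~\ref{a:main}, and that
\[
	\beta\Let\sup_{y\in K}\int_{\sts\setminus K}\varphi(0,z)\,Q(y,\mathrm dz)<\infty.
\]
Then \eqref{e:finite} and \eqref{e:uniform} hold for all $x\in\sts$ and $t\in\Nz$.
\end{theorem}

\begin{proof}
Define $u_t$ and $m_t$ as before. The proof of Theorem~\ref{t:main} used the dynamics at two places, and we check both.

Let $x\notin K$ and $\rho=t\wedge\tau_K$. Since $A_s=s$ for $s<\tau_K$, the process $X$ stopped on entering $K$ has the law of $Z$ started from $x$ and stopped likewise. Thus $\EE_x[\varphi(\rho,X_\rho)]\le\varphi(0,x)$. Moreover, $\EE_x[V(X_t)\mid\mathcal F_s]=u_{t-s}(X_s)$ on $\{\rho=s\}$. For $s=t$ this says that $u_0=V$. For $s<t$ we have $X_s\in K$ on this event, hence $A_s=0$, and the Markov property of $(X,A)$ applies. So \eqref{e:restart} holds for this $\rho$, and \eqref{e:max} follows as before.

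Let $y\in K$. Starting from $y$, we have $A_1=0$ and $X_1$ has law $Q(y,\cdot)$. Hence $u_{t+1}(y)=\int u_t(z)\,Q(y,\mathrm dz)$, and \eqref{e:max} gives \eqref{e:rec}. Together with $m_0=\delta$, these two inequalities prove the assertion.
\end{proof}

\subsection{Connection with the Last-Exit Decomposition}
\label{s:compare}
The proof in \cite{CP11} introduces the time $g_t$ of the last visit to $K$ up to time $t$, which is not a stopping time. It splits $\EE_x[V(X_t)]$ into $t+2$ terms, of three kinds, according to the value of $g_t$. Each term with $g_t=s\in\{0,\ldots,t-1\}$ is written as an iterated integral over three pieces of the path: $s$ steps ending in $K$, one step out of $K$, and $t-s-1$ steps avoiding $K$. A lemma bounds the last piece, and the resulting estimates are added up.

The two proofs use the supermartingale in the same way. Comparing $V(X_t)$ with the stopped supermartingale on paths that avoid $K$ is the idea of \cite[Lemma~2.5]{CP11}, and it reappears in our derivation of \eqref{e:max}. The simplification lies in the passage from one excursion to arbitrarily many. The time $g_t$, the three-piece factorization and the term-by-term estimates are all replaced by the single integration that leads from \eqref{e:max} to \eqref{e:rec}. We never ask when the current excursion began, or how the chain was distributed at that moment. One may read \eqref{e:max} as a maximum principle: the values of $u$ off $K$ exceed its supremum on $K$ by at most the contribution of paths that miss $K$.

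The estimate \eqref{e:finite} also contains the time-dependent bound \cite[(2.8)]{CP11}, which is the form used there in the study of input-to-state stability. We make no claim about the theorems of \cite{PR99, GCLK11, GC22}, where most of the work goes into estimating a single excursion.

\subsection{A Class of Nearly Extremal Chains}
\label{s:sharp}
It may seem wasteful to charge $m_t$ to every path that enters $K$. The following example, which is not needed for the proofs, shows that for nonincreasing $\theta$ nothing is lost in the worst case.

Let $\theta$ be positive, nonincreasing and summable, and fix $\beta,\delta\ge0$ and $\varepsilon\in\;]0,1[$. Take $\sts=\Nz$ and $K=\{0\}$. From $0$ the chain moves to $1$ with probability $\varepsilon$ and otherwise stays at $0$; from $k\ge1$ it moves to $k+1$. Put
\[
	V(0)\Let\delta,\qquad V(k)\Let\frac{\beta\,\theta(k-1)}{\varepsilon}\quad(k\ge1),\qquad\varphi(t,k)\Let\frac{\beta}{\varepsilon}\vee\frac{V(k)}{\theta(t)}.
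\]
If $X_0=k\ge1$, then $X_t=k+t$ and $\theta(k+t-1)\le\theta(t)$, so $\varphi(t,X_t)=\beta/\varepsilon$ for all $t$. Also $\varepsilon\varphi(0,1)=\beta$. The hypotheses of Theorem~\ref{t:main} therefore hold with the prescribed constants. Since $\Pm_0(X_t=0)=(1-\varepsilon)^t$ and $\Pm_0(X_t=k)=\varepsilon(1-\varepsilon)^{t-k}$ for $1\le k\le t$, we find
\[
	m_t\ge\EE_0\bigl[V(X_t)\bigr]=(1-\varepsilon)^t\delta+\beta\sum_{k=1}^t(1-\varepsilon)^{t-k}\theta(k-1).
\]
For fixed $t$, as $\varepsilon\downarrow0$ the right-hand side tends to $\delta+\beta\sum_{s<t}\theta(s)$, which is exactly the bound on $m_t$ given by \eqref{e:rec}.

\end{document}
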